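# A splitting theorem for generalized geodesic convexity on Hadamard manifolds with applications to Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Roy, Siegel and Bhattacharya obtained silver stepsize acceleration on Riemannian manifolds, free of curvature bounds, for functions that are convex from every base point relative to a vector transport. They asked how restrictive this condition is. We answer with a splitting theorem. On every Hadamard manifold, the functions satisfying the condition for parallel transport are exactly the convex functions of the Euclidean de Rham factor. No other transport enlarges the class if the function is Lipschitz, or if the curved factors are homogeneous, or if each has a single point of negative curvature. This is a global phenomenon, since nonconstant examples exist near every point. On positive definite matrices the class therefore consists of the convex functions of $\log\det$, and on hyperbolic space or any nonflat Hadamard surface it consists of the constants. The splitting extends to continuous functionals that are convex along generalized geodesics in the 2-Wasserstein space over these manifolds.

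## 1 Introduction

Let $M$ be a Riemannian manifold and consider the problem

$$\min_{x\in N} f(x),\tag{1.1}$$

where $f$ is geodesically convex on a domain $N\subseteq M$. The rates of accelerated methods for (1.1) typically involve the curvature of $M$ and the size of $N$ [KY22, MP23]. Under negative curvature some such dependence cannot be avoided [HM21, CB22].

One way around this obstruction is to ask for a stronger form of convexity. Given a vector transport $\mathcal{VT}_x^b:T_xM\to T_bM$, Park, Roy, Siegel and Bhattacharya [PRSB25] call $f$ *$\mathcal{VT}$-geodesically convex* if

$$f(z)\ge f(x)+\big\langle \mathcal{VT}_x^b\operatorname{Grad}f(x),\ \log_bz-\log_bx\big\rangle\qquad\text{for all }x,z,b\in N.\tag{1.2}$$

When $\mathcal{VT}$ is the parallel transport $\Gamma$, they speak of *generalized geodesic convexity*. Under (1.2) and a matching smoothness condition, their method VTRGD attains the silver rate $O(n^{-\log_2(1+\sqrt2)})$ of [AP25] with no bound on curvature or diameter.

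The condition is modelled on convexity along generalized geodesics in $\mathcal P_2(\mathbb R^d)$ [AGS08]. That space has many such functionals, and several accelerated methods are now known there [TLG26, N+26, U+26]. Closely related conditions are retraction convexity for the exponential map [HW22] and, for sets, $c$-convexity in the regularity theory of optimal transport [MTW05].

On curved manifolds few examples are known. For positive definite matrices with the affine invariant metric, [PRSB25] exhibits the functions $\varphi(\log\det X)$. Its first open question concerns the scope of (1.2), and it is the question we study:

> Which functions on a curved manifold are convex from every base point?

**Main contribution.**

1. We show that (1.2) determines the action of the transport on gradients (Proposition 3.3). Every transport thus defines a subclass of one class, the functions that are convex in all normal charts.
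2. We prove that on a Hadamard manifold these functions depend only on the Euclidean de Rham factor (Theorem 4.2). For parallel transport, and for Lipschitz functions, the manifold is arbitrary. For general transports and functions we need one of three hypotheses on the curved factors. They cover all symmetric spaces, all negatively curved manifolds and all surfaces.
3. We show that the obstruction already appears on bounded domains (Theorem 4.3). If the curvature is at most $-\kappa^2$, no strictly convex function satisfies (1.2) on a domain containing a ball of radius $18/\kappa$.
4. We prove the corresponding splitting in the 2-Wasserstein space over $M$ (Theorem 5.1), and show that the examples of [PRSB25] on positive definite matrices are the only ones (Corollary 5.2).

The closest earlier result that we know is due to Kristály, Li, López-Acedo and Nicolae [KLLN16]. They show that a Hadamard manifold is flat if all straight segments in a normal chart are geodesics. Classically, a nonconstant affine function splits off a line [Inn82]. Both hypotheses are identities. Ours is an inequality for a single function, and it can be satisfied near every point of every manifold [HW22, Lemma 3.3]. Our results also contrast with horospherical convexity [CK25], which gives curvature-free rates for a class containing all distance functions.

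## 2 Background

**Hadamard manifolds.** A Hadamard manifold is a complete, simply connected manifold of nonpositive sectional curvature. Each $\log_b:M\to T_bM$ is then a 1-Lipschitz diffeomorphism. We write $B(o,R)$ and $S(o,R)$ for closed balls and spheres, and call a complete geodesic a *line*. The de Rham decomposition is

$$M=\mathbb R^k\times M_0,$$

where $M_0$ has no Euclidean factor.

**The boundary at infinity.** The endpoints of geodesic rays form a sphere $\partial M$. Unless stated otherwise, convergence in $M\cup\partial M$ refers to the cone topology. We write $\angle_p(\xi,\zeta)$ for the angle at $p$ between the rays to $\xi$ and $\zeta$, and $\angle(\xi,\zeta)=\sup_p\angle_p(\xi,\zeta)$. The length metric of $\angle$ is the *Tits metric* $d_T$. The Busemann function $\beta_\xi$ is convex and 1-Lipschitz, and decreases at unit rate along rays to $\xi$. Appendix A lists the standard facts that we use.

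## 3 Convexity from every base point: Assumptions and Preliminaries

**Assumption 3.1.** The domain $N$ is open, any two of its points are joined by a unique geodesic in $N$, and each $\log_b$ with $b\in N$ maps $N$ diffeomorphically onto an open subset of $T_bM$. Whenever (1.2) is assumed, $f\in C^1(N)$.

Write $F_b=f\circ\exp_b$.

**Definition 3.2 (Chart convexity).** A function $f:M\to\mathbb R$ on a complete manifold is *chart-convex* if $F_b$ is convex on $T_bM$ for every $b\in M$. No differentiability is required.

**Proposition 3.3 (The transport is forced).** *Fix $b\in N$. If (1.2) holds for this $b$ and all $x,z\in N$, then for all $x\in N$,*

$$\mathcal{VT}_x^b\operatorname{Grad}f(x)=\nabla F_b(\log_bx)=(d\exp_x)_{\log_xb}\operatorname{Grad}f(x).\tag{3.1}$$

*In particular, when $N=M$ is a Hadamard manifold, a $C^1$ function is $\mathcal{VT}$-geodesically convex for some $\mathcal{VT}$ if and only if it is chart-convex.*

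The equivalence was noted in [PRSB25] for the particular transport $(d\exp_b)^*$. By (3.1), for any admissible transport VTRGD is Euclidean gradient descent on $F_b$.

**Corollary 3.4.** *Let $M$ be any Riemannian manifold. If $f$ is $\Gamma$-geodesically convex on $N$, then $\mathrm{Rm}(\operatorname{Grad}f,w)w=0$ for every tangent vector $w$, where $\mathrm{Rm}$ is the curvature tensor. Hence $\operatorname{Grad}f$ lies in the kernel of the Ricci tensor.*

No such pointwise obstruction exists for chart convexity. Our global argument starts from the following identity, which turns a statement about all base points into a statement in one chart.

**Lemma 3.5.** *Let $M$ be a Hadamard manifold and $y,z\in M$. Define*

$$\Phi_z(w)=\tfrac12\|w\|^2-\tfrac12d^2(\exp_yw,z),\qquad w\in T_yM.$$

*Then for $g,w\in T_yM$ and $b=\exp_yw$,*

$$\langle\nabla\Phi_z(w),g\rangle=\big\langle (d\exp_b)^*_{\log_by}\,g,\ \log_bz-\log_by\big\rangle.\tag{3.2}$$

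Thus (1.2) says that $\Phi_z$ has slope at most $f(z)-f(y)$ along every line of $T_yM$ with direction $\operatorname{Grad}f(y)$. Following a difference of costs along such lines is familiar from Loeper's maximum principle [Loe09]. The proofs for this section are in Appendix B.1.

## 4 Main Results

**Definition 4.1.** A Hadamard manifold is of

- *type A* if its isometry group acts cocompactly;
- *type B* if it has a point $o$ such that no line through $o$ bounds a flat half-plane;
- *type C* if $(\partial M,d_T)$ is compact.

Type A includes all homogeneous Hadamard manifolds and all universal covers of compact nonpositively curved manifolds. Type B holds as soon as all sectional curvatures are negative at one point.

**Theorem 4.2 (Splitting).** *Let $M=\mathbb R^k\times M_0$ be a Hadamard manifold, and let $f$ be $\mathcal{VT}$-geodesically convex on $M$. Suppose that one of the following holds.*

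1. *$\|\mathcal{VT}_x^bv\|\le\|v\|$ for all $x,b,v$, as is the case for $\mathcal{VT}=\Gamma$.*
2. *$f$ is Lipschitz.*
3. *$M_0$ is a product of manifolds, each of type A, B or C.*

*Then $f(s,p)=\varphi(s)$ for a convex function $\varphi$ on $\mathbb R^k$. In case 3 the conclusion holds for every chart-convex $f$, differentiable or not.*

Conversely, every $C^1$ convex function of $s$ is $\Gamma$-geodesically convex, so the theorem is a classification. For example, a Hadamard surface carries a nonconstant chart-convex function only if it is flat. An arbitrarily small patch of curvature removes them all, however fast they are allowed to grow.

Case 3 comes from a statement about sets.

**Theorem 4.3 (Rigidity at bounded scale).** *Let $M$ be a Hadamard manifold of positive dimension and of type A, B or C, with no Euclidean factor. Let $o$ be any point in types A and C, and the distinguished point in type B. There are $0<R_0<R_1$ with the following properties.*

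1. *If $K\supseteq B(o,R_0)$ is closed and $\log_bK$ is convex for every $b\in M$, then $K=M$.*
2. *For any $\mathcal{VT}$, a $\mathcal{VT}$-geodesically convex function on a domain $N\supseteq B(o,R_1)$ is constant on $B(o,R_0)$.*

*If the sectional curvature is at most $-\kappa^2<0$, one may take $R_0=6/\kappa$ and $R_1=18/\kappa$ at every $o$.*

In hyperbolic space, then, strictly convex instances of (1.2) live only on balls so small that the usual curvature factors in convergence rates are already absolute constants.

Both theorems are proved in Appendix B.2. The idea is to inscribe a large ball in $K$ and follow the lines of Lemma 3.5 from the point of contact out to infinity. This yields a Harnack-type inequality between Busemann functions (Lemma B.3), and each of the three types contradicts it in a different way.

**Remark 4.4 (The sign of the curvature matters).** Let $\mathbb R$ act on $\mathbb R^2\times\mathbb R$ by rotating the plane through the angle $t$ and translating the last coordinate by $t$. The quotient, a Cheeger deformation of the plane, has metric $dr^2+\frac{r^2}{1+r^2}d\theta^2$ and curvature $3/(1+r^2)^2$. Each $\exp_b$ is the quotient map restricted to a horizontal affine plane. The function $r^2$ lifts to the convex function $x_1^2+x_2^2$, so it is chart-convex. Hence chart convexity forces no splitting on general complete manifolds. Like $\mathcal P_2(\mathbb R^d)$, this surface is a quotient of a flat space.

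## 5 Applications

### 5.1 The 2-Wasserstein space over a Hadamard manifold

Let $\sigma,\mu_0,\mu_1\in\mathcal P_2(M)$. Take a random triple $(b,x_0,x_1)$ with these marginals such that $(b,x_0)$ and $(b,x_1)$ are optimal couplings. The laws $\mu_t$ of

$$\exp_b\big((1-t)\log_bx_0+t\log_bx_1\big),\qquad t\in[0,1],$$

form a *generalized geodesic*. As in [AGS08, Section 9.2], $\mathcal F$ is *convex along generalized geodesics* if every triple $\sigma,\mu_0,\mu_1$ admits one with $\mathcal F(\mu_t)\le(1-t)\mathcal F(\mu_0)+t\mathcal F(\mu_1)$ for all $t$.

**Theorem 5.1.** *Let $M=\mathbb R^k\times M_0$ be as in case 3 of Theorem 4.2. If $\mathcal F:\mathcal P_2(M)\to\mathbb R$ is $W_2$-continuous and convex along generalized geodesics, then $\mathcal F(\mu)$ depends only on the marginal of $\mu$ on $\mathbb R^k$. In particular, over hyperbolic space $\mathcal F$ is constant.*

The proof is in Appendix B.3. The theorem covers all continuous functionals, including potential and interaction energies. It does not conflict with the Wasserstein results of [PRSB25], whose underlying space is $\mathbb R^d$.

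### 5.2 Symmetric positive definite matrices

For $d\ge2$, the affine invariant metric gives $\mathrm{SPD}(d)=\mathbb R\times M_0$. The first coordinate is $d^{-1/2}\log\det X$, and $M_0=\mathrm{SL}(d)/\mathrm{SO}(d)$ is homogeneous with negative Ricci curvature. Theorems 4.2 and 5.1 give the following.

**Corollary 5.2.** *A $C^1$ function on $\mathrm{SPD}(d)$ is $\mathcal{VT}$-geodesically convex for some $\mathcal{VT}$ if and only if it equals $\varphi(\log\det X)$ with $\varphi$ convex. A continuous functional on $\mathcal P_2(\mathrm{SPD}(d))$ that is convex along generalized geodesics depends only on the law of $\log\det X$.*

The "if" direction is [PRSB25, Proposition D.1]. The converse shows that no choice of transport makes the Fréchet mean objective, or $\operatorname{tr}(CX)-\log\det X$ with $C\succ0$, satisfy (1.2) on $\mathrm{SPD}(d)$.

## 6 Conclusion

On the Hadamard manifolds commonly used in optimization, a function that is convex from every base point is a Euclidean convex function of the flat factor. Convexity from a single base point is not rigid, but by Proposition 3.3 it is Euclidean convexity in one chart.

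Two questions remain open.

1. We have not proved Theorem 4.2 with all three alternative hypotheses removed. A counterexample would yield a non-Lipschitz chart-convex function on an irreducible manifold of dimension at least three. That manifold would have no cocompact isometry group, a noncompact Tits boundary, and a flat half-plane through every point.
2. We do not know which complete manifolds of nonnegative curvature carry a chart-convex function with compact sublevel sets. Remark 4.4 shows that some noncompact nonflat ones do.

## References

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[AP25] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.

[Bal95] W. Ballmann. *Lectures on Spaces of Nonpositive Curvature*. Birkhäuser, 1995.

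[BH99] M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[CB22] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT, 2022.

[CK25] C. Criscitiello, J. Kim. Horospherically convex optimization on Hadamard manifolds, Part I. arXiv:2505.16970.

[CSS23] G. Cavagnari, G. Savaré, G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. Preprint, 2023.

[HM21] L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS, 2021.

[HW22] W. Huang, K. Wei. Riemannian proximal gradient methods. *Math. Program.*, 2022. Numbering follows arXiv:1909.06065.

[Inn82] N. Innami. Splitting theorems of Riemannian manifolds. *Compositio Math.*, 1982.

[KLLN16] A. Kristály, C. Li, G. López-Acedo, A. Nicolae. What do 'convexities' imply on Hadamard manifolds? *J. Optim. Theory Appl.*, 2016.

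[KY22] J. Kim, I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. ICML, 2022.

[Loe09] G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Math.*, 2009.

[MP23] D. Martínez-Rubio, S. Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. COLT, 2023.

[MTW05] X.-N. Ma, N. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.*, 2005.

[N+26] J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.

[PRSB25] J. Park, A. Roy, J. W. Siegel, A. Bhattacharya. Acceleration via silver stepsize on Riemannian manifolds with applications to Wasserstein space. arXiv:2506.06160.

[TLG26] J. Tang, Q. Li, W. Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008.

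[U+26] K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto, N. Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.

## A Preliminaries

We use the following facts about a Hadamard manifold $M$. For (H1) and (H2) see [BH99, II.2.14 and II.2.9]. For the others see [BH99, Chapter II.9] and [Bal95, Section II.4 and Lemma III.3.1].

- **(H1)** If every point lies on a line with the same two endpoints as a given line $c$, then $M$ splits as $\mathbb R\times M'$ with $c$ along the first factor.
- **(H2)** If one angle of a nondegenerate geodesic triangle equals its Euclidean comparison angle, the triangle spans a flat convex triangle.
- **(T1)** $\angle=\min\{\pi,d_T\}$, and $\angle_p(\xi,\zeta)\to\angle(\xi,\zeta)$ as $p\to\xi$ along a ray.
- **(T2)** $d_T$ is lower semicontinuous in the cone topology. Points at finite Tits distance are joined by a minimizing Tits geodesic.
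- **(T3)** The endpoints of a line have Tits distance at least $\pi$, with equality exactly when the line bounds a flat half-plane.
- **(T4)** If $d_T(\xi,\zeta)>\pi$, then $\xi$ and $\zeta$ have neighborhoods in $M\cup\partial M$ such that all geodesics from one to the other meet a fixed compact set.

Fix $o\in M$, normalize $\beta_\xi(o)=0$, and define the *excess*

$$e(\xi,z)=d(o,z)-\beta_\xi(z),\qquad \xi\in\partial M,\ z\in M.$$

It is continuous and lies in $[0,2d(o,z)]$. Since $\beta_\xi$ is 1-Lipschitz, it is nondecreasing as $z$ moves outward along a ray from $o$. It vanishes exactly when the ray from $z$ to $\xi$ passes through $o$.

**Lemma A.1.**

1. *If the ray from $z$ to $\xi$ passes through $q$, then $e(\xi,z)\le2d(o,q)$.*
2. *Let $\xi_j\to\xi$ and $z_j\to\zeta\in\partial M$. If $d_T(\xi,\zeta)>\pi$, then $e(\xi_j,z_j)$ is bounded. If $e(\xi_j,z_j)$ is bounded, then $\angle(\xi,\zeta)=\pi$.*

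*Proof.* In part 1 we have $\beta_\xi(z)=\beta_\xi(q)+d(q,z)$, and the triangle inequality gives the bound. The first claim of part 2 follows from part 1 and (T4).

For the second claim, suppose $e(\xi_j,z_j)\le C$ and let $c$ be the unit-speed ray from $o$ to $\zeta$. Monotonicity and continuity give $t-\beta_\xi(c(t))\le C$ for all $t\ge0$. Hence the derivative of the convex function $\beta_\xi\circ c$ tends to $1$. This derivative equals $-\cos\angle_{c(t)}(\xi,\zeta)$, so (T1) applies. ∎

## B Deferred proofs

### B.1 Deferred proofs for Section 3

We first recall the symmetry of Jacobi fields. If $w=\log_yb$ and $v=\log_by$, then

$$(d\exp_b)_v^*=(d\exp_y)_w.\tag{B.1}$$

To see this, take Jacobi fields $J,Y$ along $t\mapsto\exp_y(tw)$ with $J(0)=0$, $J'(0)=g$, $Y(1)=0$ and $Y'(1)=-h$. Then $J(1)=(d\exp_y)_wg$ and $Y(0)=(d\exp_b)_vh$. The Wronskian $\langle J',Y\rangle-\langle J,Y'\rangle$ is constant, so $\langle g,Y(0)\rangle=\langle J(1),h\rangle$.

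*Proof of Proposition 3.3.* By (1.2), the function $u\mapsto F_b(u)-\langle\mathcal{VT}_x^b\operatorname{Grad}f(x),u\rangle$ is minimized over the open set $\log_bN$ at $u=\log_bx$. Its gradient vanishes there, which is the first equality in (3.1). The second follows from the chain rule and (B.1).

So (1.2) says that $F_b$ lies above its tangent planes. Conversely, a $C^1$ chart-convex function satisfies (1.2) with $\mathcal{VT}_x^b=(d\exp_b)^*_{\log_bx}$. ∎

*Proof of Corollary 3.4.* Let $g=\operatorname{Grad}f(x)$ and $\gamma(t)=\exp_x(tw)$. By (3.1), for small $t$ the Jacobi field $J(t)=(d\exp_x)_{tw}(tg)$ equals $t\,\Gamma_x^{\gamma(t)}g$. Hence $J''=0$, and so $\mathrm{Rm}(J,\gamma')\gamma'=0$. Divide by $t$ and let $t\to0$. Summing over an orthonormal basis of vectors $w$ gives the statement about the Ricci tensor. ∎

*Proof of Lemma 3.5.* Put $Z=(d\exp_y)_wg$. The derivative of $\frac12d^2(\exp_yw,z)$ in the direction $g$ is $-\langle Z,\log_bz\rangle$. Since $\|w\|=d(\exp_yw,y)$, the derivative of $\frac12\|w\|^2$ is $-\langle Z,\log_by\rangle$. Subtract and use (B.1). ∎

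### B.2 Deferred proofs for Section 4

From now on $M$ is a Hadamard manifold.

**Lemma B.1.** *Suppose $0\ne g\in T_yM$ and $\|(d\exp_y)_wg\|\le\|g\|$ for all $w\in T_yM$. Then $M$ splits off a line in the direction $g$.*

*Proof.* The curve $c_w(t)=\exp_y(w+tg)$ has speed at most $\|g\|$. Since $\log_y$ is 1-Lipschitz, $d(c_w(s),c_w(t))\ge|s-t|\,\|g\|$. So $c_w$ is a line. Seen from $y$, its direction tends to that of $\pm g$ as $t\to\pm\infty$, so it has the same endpoints as $c_0$. Apply (H1). ∎

#### B.2.1 Supported balls

**Definition B.2.** Let $y\in S(o,R)$ and let $\nu$ be the outward unit normal at $y$. The ball $B(o,R)$ is *supported at $y$* if

$$\big\langle(d\exp_b)^*_{\log_by}\,\nu,\ \log_bz-\log_by\big\rangle\le0\qquad\text{for all }z\in B(o,R),\ b\in M.\tag{B.2}$$

By Lemma 3.5, this means that

$$t\mapsto\Phi_z(w+t\nu)\ \text{ is nonincreasing for all }z\in B(o,R),\ w\in T_yM.\tag{B.3}$$

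For a unit vector $\tau\perp\nu$, let $\xi(\psi)$ be the endpoint of the ray from $y$ in the direction

$$\omega(\psi)=-\cos\psi\,\nu+\sin\psi\,\tau,\qquad0\le\psi\le\pi.$$

We call this continuous path in $\partial M$ a *meridian of $y$*. Every boundary point lies on one, with parameter $\psi=\angle_y(o,\xi)$.

**Lemma B.3 (Harnack inequality along meridians).** *Let $B(o,R)$ be supported at $y$. Let $\alpha=\xi(\psi_1)$ and $\xi=\xi(\psi_2)$ lie on one meridian, with $0<\psi_1<\psi_2<\pi$. Put $\lambda=\sin\psi_2/\sin\psi_1$. Then*

$$e(\xi,z)\le\lambda\,e(\alpha,z)+e(\xi,y)\qquad\text{for all }z\in S(o,R),\tag{B.4}$$

$$\lambda\,e(\alpha,y)\le e(\xi,y).\tag{B.5}$$

*Moreover,*

$$e(\xi(\psi),y)\le2R\sin\psi\qquad\text{for }0\le\psi<\pi/2.\tag{B.6}$$

*Proof.* For $r>0$ let $w_1=\lambda r\,\omega(\psi_1)$ and $w_2=r\,\omega(\psi_2)$. Their $\tau$-components agree, and

$$w_2-w_1=r(\lambda\cos\psi_1-\cos\psi_2)\,\nu=r\sin\psi_2\,(\cot\psi_1-\cot\psi_2)\,\nu.\tag{B.7}$$

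This is a positive multiple of $\nu$, so $\Phi_z(w_2)\le\Phi_z(w_1)$ by (B.3).

As $r\to\infty$ we have $\Phi_z(r\omega(\psi))/r\to\beta_{\xi(\psi)}(y)-\beta_{\xi(\psi)}(z)$. For $z\in S(o,R)$ this limit equals $e(\xi(\psi),z)-e(\xi(\psi),y)$. Therefore

$$e(\xi,z)-e(\xi,y)\le\lambda\big(e(\alpha,z)-e(\alpha,y)\big).$$

Since $e\ge0$, this gives (B.4). Choosing $z\in S(o,R)$ with $e(\alpha,z)=0$ gives (B.5). Finally, (B.6) is trivial for $\psi=0$, and otherwise follows from (B.5) with $\psi_2=\pi/2$ and $e\le2R$. ∎

The ratio $\lambda$ is measured in the chart at $y$, whose distortion is uncontrolled as $R\to\infty$. Inequality (B.5) bounds it by quantities that can be controlled near $o$.

**Standing setup.** Suppose $B(o,R_j)$ is supported at $y_j$ and $R_j\to\infty$. Passing to a subsequence, $y_j\to\eta^+\in\partial M$. Let $\gamma$ be the unit-speed line with $\gamma(0)=o$ and $\gamma(+\infty)=\eta^+$, and put $\eta^-=\gamma(-\infty)$.

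**Lemma B.4.** *In the standing setup, let $\xi_j\to\xi\ne\eta^-$ with $e(\xi_j,y_j)$ bounded, and let $0<\theta<\angle_o(\xi,\eta^-)$. Along a subsequence, there are points $\alpha_j$ preceding $\xi_j$ on a meridian of $y_j$ such that:*

1. *$\alpha_j\to\alpha$ with $\angle_o(\alpha,\eta^-)=\theta$, so that $\alpha\ne\xi$;*
2. *the ratios $\lambda_j$ of Lemma B.3 are bounded;*
3. *if $z_j\in S(o,R_j)$, $z_j\to\zeta$, and $e(\alpha_j,z_j)$ is bounded, then $\angle(\xi,\zeta)=\pi$.*

*Proof.* The meridians of $y_j$ start and end at the endpoints of the line through $o$ and $y_j$. These converge to $\eta^-$ and $\eta^+$ respectively. We have $\xi\ne\eta^+$ by Lemma A.1(2), so for large $j$ the point $\xi_j$ is interior to a meridian. By the intermediate value theorem, that meridian has an earlier interior point $\alpha_j$ with $\angle_o(\alpha_j,\eta^-)=\theta$. Take a convergent subsequence.

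Let $p_j\in[o,y_j]$ be at distance $1$ from $o$. Then

$$e(\alpha_j,y_j)\ge e(\alpha_j,p_j)\to e(\alpha,\gamma(1))>0,$$

because $\alpha\ne\eta^-$. So (B.5) bounds $\lambda_j$. Part 3 follows from (B.4) and Lemma A.1(2). ∎

**Lemma B.5.** *In the standing setup, suppose $M$ has no Euclidean factor. Then there is a sequence $\xi_j$ satisfying the hypotheses of Lemma B.4 with $\angle_{y_j}(o,\xi_j)\to0$.*

*Proof.* By (H1), there is a point $q$ such that the line through $q$ with endpoint $\eta^+$ has its other endpoint at some $\xi\neq\eta^-$. Let $\xi_j$ be the endpoint of the ray from $y_j$ through $q$. Then $\xi_j\to\xi$, and $e(\xi_j,y_j)\le2d(o,q)$ by Lemma A.1(1). The angle tends to zero because $\|\log_{y_j}q-\log_{y_j}o\|\le d(o,q)$ while $\|\log_{y_j}o\|=R_j$. ∎

#### B.2.2 Large balls are not supported

**Proposition B.6.** *Under the hypotheses of Theorem 4.3, the radii of supported balls centered at $o$ are bounded.*

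*Proof.* Suppose not, and adopt the standing setup. Note that $\dim M\ge2$, since $M$ has no Euclidean factor.

**Type A.** Apply isometries that move the midpoints $m_j$ of $[o,y_j]$ into a compact set. We obtain supported balls $B(o_j,R_j)$, and keep the names $y_j,m_j$ for the images. Let $c_j$ be the unit-speed line with $c_j(-R_j/2)=o_j$ and $c_j(R_j/2)=y_j$. Along a subsequence $c_j$ converges to a line $c$, and $y_j\to c(+\infty)$.

Fix $q\in M$ and $P>d(q,c(0))$. Let $\xi_j$ be the endpoint of the ray from $y_j$ through $q$, and let $\psi_j=\angle_{y_j}(o_j,q)$. For large $j$ we have $\|\log_{y_j}q-\log_{y_j}m_j\|\le P$, so $\psi_j<\pi/2$ and $R_j\sin\psi_j\le2P$. By (B.6), applied with center $o_j$,

$$\beta_{\xi_j}(y_j)-\beta_{\xi_j}(o_j)\ge R_j-4P.$$

The function $\beta_{\xi_j}\circ c_j$ is 1-Lipschitz, so it increases by at least $R_j/2-4P$ on $[-R_j/2,0]$. By convexity, its derivative at $0$ is at least $1-8P/R_j$. That derivative is $\cos\angle_{m_j}(o_j,\xi_j)$, so $\xi_j\to c(-\infty)$.

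The directions from $q$ to $y_j$ and to $\xi_j$ are opposite. In the limit, $q$ lies on a line with the same endpoints as $c$. Since $q$ was arbitrary, (H1) gives a Euclidean factor, a contradiction.

**Type B.** We first claim that for all $\xi,\zeta\in\partial M$,

$$d_T(\xi,\eta^+)>\pi\ \text{ and }\ d_T(\zeta,\eta^-)>\pi\quad\Longrightarrow\quad d_T(\xi,\zeta)\ge\pi.\tag{B.8}$$

This is trivial if $\xi=\eta^-$. Otherwise, use (T2) to choose $0<\theta<\angle_o(\xi,\eta^-)$ so small that $d_T(\alpha,\zeta)>\pi$ whenever $\angle_o(\alpha,\eta^-)=\theta$. By Lemma A.1(2), $e(\xi,y_j)$ is bounded, so Lemma B.4 applies with $\xi_j=\xi$. Let $z_j\in S(o,R_j)$ lie on the ray from $o$ to $\zeta$. Then $e(\alpha_j,z_j)$ is bounded, again by Lemma A.1(2). Lemma B.4(3) now gives (B.8).

Taking $\zeta=\xi$ in (B.8) shows that the two sets $\{\xi:d_T(\xi,\eta^\pm)\le\pi\}$ cover $\partial M$. They are nonempty and, by (T2), closed. Since $\partial M$ is connected, they intersect. Hence $\ell:=d_T(\eta^+,\eta^-)\le2\pi$.

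The line $\gamma$ passes through $o$, so it bounds no flat half-plane, and $\ell>\pi$ by (T3). Let $\sigma:[0,\ell]\to\partial M$ be a minimizing Tits geodesic from $\eta^+$ to $\eta^-$, and fix $0<\varepsilon<(\ell-\pi)/2$. The points $\xi=\sigma(\pi+\varepsilon)$ and $\zeta=\sigma(\ell-\pi-\varepsilon)$ satisfy the hypotheses of (B.8). But

$$d_T(\xi,\zeta)=2\pi+2\varepsilon-\ell<\pi,$$

a contradiction.

**Type C.** Take $\xi_j\to\xi$ from Lemma B.5 and $\alpha_j\to\alpha\ne\xi$ from Lemma B.4. For $p\in M$, let $\zeta(p)$ be the other endpoint of the line through $p$ with endpoint $\alpha$.

For large $j$, choose $z_j\in S(o,R_j)$ so that the ray from $z_j$ to $\alpha_j$ passes through $p$. Then $z_j\to\zeta(p)$ and $e(\alpha_j,z_j)\le2d(o,p)$. By Lemma B.4(3),

$$\angle(\xi,\zeta(p))=\pi\qquad\text{for every }p\in M.$$

Let $p_i\to\xi$ along a ray. By compactness, we may assume that $\zeta(p_i)$ converges to some $\zeta$ in the Tits metric. Then $\angle(\xi,\zeta)=\pi$, and (T1) gives

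$$\angle_{p_i}(\xi,\zeta(p_i))\ge\angle_{p_i}(\xi,\zeta)-d_T(\zeta,\zeta(p_i))\to\pi.$$

On the other hand, the left side equals $\pi-\angle_{p_i}(\xi,\alpha)$, which tends to $\pi-\angle(\xi,\alpha)<\pi$. This is a contradiction. ∎

**Lemma B.7.** *Suppose $\dim M\ge2$, the curvature is at most $-1$, $R\ge6$ and $y\in S(o,R)$. Then (B.2) fails for some $b\in B(o,3R)$.*

*Proof.* Suppose not. Choose $\psi\in(0,\pi/2)$ with $\sin(\psi/2)=1/10$, so that $\sin\psi\le1/5$. Let $w_1=2R\,\omega(\psi)$, $w_2=2R\sin\psi\,\tau$ and $b_i=\exp_yw_i$. The segment from $w_1$ to $w_2$ has direction $\nu$, and its image lies in $B(y,2R)\subseteq B(o,3R)$. By (3.2), $\Phi_z(w_2)\le\Phi_z(w_1)$ for all $z\in B(o,R)$.

Take $z$ with $d(b_1,z)=d(b_1,o)+R$, and use $d(b_2,z)\le2R+\|w_2\|$. Then

$$\big(d(b_1,o)+R\big)^2\le4R^2+(2R+\|w_2\|)^2-\|w_2\|^2=8R^2(1+\sin\psi)\le9.6R^2.$$

So $d(b_1,o)\le2.1R$. However, comparison with the hyperbolic plane gives

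$$\cosh d(b_1,o)\ge\sin^2\tfrac\psi2\,\cosh3R+\cos^2\tfrac\psi2\,\cosh R\ge e^{3R}/200.$$

Thus $d(b_1,o)\ge3R-\log200>2.1R$, because $\log200<5.3<0.9R$. ∎

#### B.2.3 Proofs of the theorems

*Proof of Theorem 4.3.* By Proposition B.6, choose $R_0>0$ so that no ball $B(o,R)$ with $R\ge R_0$ is supported.

**Part 1.** Suppose $K\neq M$. Let $y$ be a point of $\partial K$ nearest to $o$, and let $R=d(o,y)\ge R_0$. Then $B(o,R)\subseteq K$.

For any $b$, the point $\log_by$ lies on the boundary of the closed convex set $\log_bK$. Let $u\ne0$ be an outward normal of a supporting hyperplane there. The function $z\mapsto\langle u,\log_bz\rangle$ has nonzero gradient and is maximized over $B(o,R)$ at $y$. Its gradient at $y$ is therefore a positive multiple of $\nu$. Equivalently, $u$ is a positive multiple of $(d\exp_b)^*_{\log_by}\nu$. This proves (B.2), contradicting the choice of $R_0$.

**Part 2.** For each $y\in S(o,R_0)$, some pair $(b,z)$ violates (B.2), and the same pair violates it at all nearby points of the sphere. By compactness, finitely many base points suffice. Choose $R_1>R_0$ so that they all lie in $B(o,R_1)$.

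Suppose $f$ is not constant on $B(o,R_0)$, and let $y$ maximize it there. Then $\operatorname{Grad}f(y)\ne0$, since a critical point of a geodesically convex function is a minimizer. So $y\in S(o,R_0)$ and $\operatorname{Grad}f(y)$ is a positive multiple of $\nu$. Now (1.2) and (3.1) give (B.2) for all $b\in N$, a contradiction.

The explicit constants follow from the same two arguments, using Lemma B.7 after rescaling the metric. ∎

*Proof of Theorem 4.2.* By Proposition 3.3, $f$ is chart-convex. So is its restriction to any slice of a product decomposition, because slices are complete and totally geodesic. It suffices to prove that $f$ is constant on each $\{s\}\times M_0$.

**Case 1.** Let $g=\operatorname{Grad}f(y)\ne0$. By (3.1), $\|(d\exp_y)_wg\|\le\|g\|$ for all $w$. By Lemma B.1, $g$ extends to a parallel vector field. Since $M_0$ has no nonzero parallel field, $g$ is tangent to $\mathbb R^k$.

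**Case 2.** Restricting to a slice, assume $M=M_0$. Suppose the least Lipschitz constant $G$ of $f$ is positive. Let $R_j\to\infty$, let $y_j$ maximize $f$ on $B(o,R_j)$, and put $g_j=\operatorname{Grad}f(y_j)$. As in part 2 above, for large $j$ we have $g_j=\|g_j\|\nu_j\neq0$, and the ball is supported at $y_j$.

For each $G'<G$, convexity provides a unit-speed ray along which $f$ eventually grows at rate at least $G'$. Hence

$$\liminf_j\|g_j\|\ge\liminf_j\frac{f(y_j)-f(o)}{R_j}\ge G.$$

Each $F_b$ is convex and satisfies $F_b(v)\le f(b)+G\|v\|$, so $\|\nabla F_b\|\le G$. By (3.1),

$$\sup_w\|(d\exp_{y_j})_w\nu_j\|\le\Lambda_j:=G/\|g_j\|\to1.\tag{B.9}$$

Take $\xi_j\to\xi$ from Lemma B.5 and $\alpha_j\to\alpha\neq\xi$ from Lemma B.4. Their meridian parameters satisfy $\psi_{1,j}<\psi_{2,j}\to0$, and we may assume $\lambda_j\to\lambda\in[1,\infty)$. Write $u_\zeta\in T_oM$ for the unit vector pointing to $\zeta\in\partial M$.

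With $w_1,w_2$ as in (B.7), inequality (B.9) gives

$$d(\exp_{y_j}w_1,\exp_{y_j}w_2)\le\Lambda_j\,r\,(\lambda_j\cos\psi_{1,j}-\cos\psi_{2,j}).$$

Apply the 1-Lipschitz map $\log_o$, divide by $r$, and let $r\to\infty$:

$$\|\lambda_ju_{\alpha_j}-u_{\xi_j}\|\le\Lambda_j(\lambda_j\cos\psi_{1,j}-\cos\psi_{2,j}).$$

Letting $j\to\infty$ gives $\|\lambda u_\alpha-u_\xi\|\le\lambda-1$. For unit vectors this forces $u_\alpha=u_\xi$, contradicting $\alpha\ne\xi$.

**Case 3.** Restrict $f$ to a slice along one factor of $M_0$. That factor has no Euclidean factor of its own, so Theorem 4.3 applies to it. A chart-convex function is continuous, and its sublevel sets are convex in every normal chart. By Theorem 4.3(1), the set $\{f\le\max_{B(o,R_0)}f\}$ is the whole slice. A convex function on a vector space that is bounded above is constant, so $f$ is constant on the slice. Repeating this for each factor proves the claim. Differentiability was not used. ∎

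### B.3 Deferred proofs for Section 5

*Proof of Theorem 5.1.* We may assume that $M_0$ is not a point, so $\dim M\ge2$. For $n\ge1$ and $b\in M$, define

$$G_b(v_1,\dots,v_n)=\mathcal F\Big(\frac1n\sum_{i=1}^n\delta_{\exp_bv_i}\Big),\qquad v_i\in T_bM.$$

**Step 1: $G_b$ is convex.** We adapt the idea of avoiding particle collisions from [CSS23].

Let $\bar v$ have distinct entries. On a small closed ball $U$ around $\bar v$, the entries remain distinct, and $\sum_i\langle\bar v_i,v_i-v_{\pi(i)}\rangle$ has a positive lower bound over all permutations $\pi\ne\mathrm{id}$. Put $b_i=\exp_b(\varepsilon\bar v_i)$. Uniformly on $U$,

$$d^2(b_i,\exp_bv_l)=\|v_l\|^2-2\varepsilon\langle\bar v_i,v_l\rangle+O(\varepsilon^2).$$

By Birkhoff's theorem, for small $\varepsilon>0$ and all $v\in U$, the matching $b_i\mapsto\exp_bv_i$ is the unique optimal coupling of the two empirical measures.

So for $v,v'\in U$ there is exactly one generalized geodesic with base $\frac1n\sum_i\delta_{b_i}$ between the corresponding measures. As $\varepsilon\to0$, its atoms converge to $\exp_b((1-t)v_i+tv_i')$. By continuity of $\mathcal F$, the function $G_b$ is convex on $U$.

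The configurations with two equal entries form a finite union of subspaces of codimension at least two. Every segment is therefore a limit of segments avoiding them. By continuity, $G_b$ is convex everywhere.

**Step 2: Translation invariance.** By Step 1 with $n=1$, the function $x\mapsto\mathcal F(\delta_x)$ is chart-convex. By Theorem 4.2 it is constant along $M_0$. So if $a\in T_bM$ is tangent to $M_0$, then $G_b(ta,\dots,ta)$ does not depend on $t$.

A finite convex function that is constant on a line is constant on every parallel line. Hence

$$G_b(v_1+a,\dots,v_n+a)=G_b(v_1,\dots,v_n).$$

Fix the Euclidean coordinates of the atoms, and regard $\mathcal F$ as a function of their coordinates $p_1,\dots,p_n\in M_0$. For every $b\in M_0$, it is then invariant under

$$T_b:(p_i)_i\mapsto\big(\exp_b(\log_bp_i-\log_bp_1)\big)_i.$$

This map sends $p_1$ to $b$ and replaces $d(p_1,p_i)$ by $\|\log_bp_i-\log_bp_1\|\le d(p_1,p_i)$.

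**Step 3: Collapse.** Fix $o\in M_0$ and an initial configuration. Consider the configurations with $p_1=o$ and the same value of $\mathcal F$. They form a closed set, which is nonempty because we can apply $T_o$. Choose one that minimizes $\sum_id(o,p_i)$. Applying $T_b$ and then $T_o$, minimality gives

$$\|\log_bp_i-\log_bo\|=d(o,p_i)\qquad\text{for all }i\text{ and all }b\in M_0.$$

Suppose $p_i=\exp_og$ with $g\ne0$. For $w$ not parallel to $g$, take $b=\exp_o(2w)$. The last display says that the angle at $b$ of the triangle $(o,p_i,b)$ equals its comparison angle. By (H2), $\exp_o$ is isometric on the triangle with vertices $0,g,2w$.

That triangle contains $w+tg$ for $0\le t\le\frac12$, so $\|(d\exp_o)_wg\|=\|g\|$. By continuity this holds for all $w$. Lemma B.1 then gives $M_0$ a Euclidean factor, which is impossible. Thus $p_i=o$ for all $i$.

We have shown that $\mathcal F(\mu)=\mathcal F(\mu^E\otimes\delta_o)$ for every uniform empirical measure $\mu$, where $\mu^E$ is its marginal on $\mathbb R^k$. These measures are dense in $\mathcal P_2(M)$ and both sides are continuous, so the identity holds for all $\mu$. ∎
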